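\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{x^{\star}}
\newcommand{\soft}{\mathrm{S}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{Limits of threshold control of the proximal gradient method\\ for unbiased sparse optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback control of the thresholds has been proposed to remove the bias of the proximal gradient method. We determine how much speed it can provide on $\mu$-strongly convex, $\beta$-smooth costs. We consider deterministic controllers that know $\mu$ and $\beta$, work in exact arithmetic, and act only through nonnegative thresholds, with a constant stepsize $\tau$. We require the exact support and a linear rate after a transient that is polylogarithmic in the relative size of the smallest non-zero component. For quadratic costs, the infimum of the achievable rates is $\max\{1-\tau\mu,(\sqrt\kappa-1)/(\sqrt\kappa+1)\}$, where $\kappa=\beta/\mu$. For general costs and $\tau\geq2/\mu$, it is $1-\Theta(1/\sqrt\kappa)$. Thus, with a large stepsize, controlled shrinkage is enough for full acceleration. In contrast, linear time-invariant controllers, including the integral one, never improve on the worst-case rate of gradient descent. The same holds for controllers that use one threshold for all the components.
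\end{abstract}

\section{Introduction}\label{sec:IN}
Sparse models are sought in learning and system identification because they are cheap to use and easy to interpret. A standard way to obtain them is to add an $\ell_1$ penalty to the cost \cite{tib96} and to run the proximal gradient method, known in this case as the iterative shrinkage-thresholding algorithm (ISTA, \cite{dau04}). The penalty moves the solution away from the minimizer of the cost. To remove this bias, one can vary the thresholds along the iterations.

Cerone, Fosson, Re and Regruto \cite{cer25} regard ISTA as a plant whose input is the vector of thresholds and whose output is the gradient. They close the loop with a leaky integrator, and prove that the resulting algorithm, I-ISTA, converges to the unbiased solution of a $\mu$-strongly convex, $\beta$-smooth problem. Their condition forces $\kappa=\beta/\mu<3+2\sqrt2$, and their contraction factor is no better than the one of gradient descent with the same stepsize $\tau$, namely
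\begin{equation*}
\sigma=\max\{|1-\tau\mu|,|1-\tau\beta|\}\geq\frac{\kappa-1}{\kappa+1}.
\end{equation*}
They indicate more elaborate controllers as a direction for further work. Here, we ask how much any controller can gain.

The input of this plant is weak. A nonnegative threshold can only pull a component towards zero, so it cannot simply add a momentum term. Indeed, for the usual stepsizes $\tau\leq2/\beta$, no controller has a worst-case rate below $1-2/\kappa$. We show that the situation changes when $\tau$ is so large that the uncontrolled iteration is unstable.

The paper makes three contributions. They concern deterministic controllers in exact arithmetic, and rates that hold after a transient, as specified in Definition~\ref{def:rate}. Firstly, for strongly convex quadratic costs and every $\tau>0$, we prove that the infimum of the achievable rates is
\begin{equation}\label{rhostar}
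\rho^\star=\max\{1-\tau\mu,\;q\},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}
\end{equation}
(Propositions \ref{prop:quad} and \ref{prop:low}). This is the optimal rate $q$ of first-order methods if and only if $\tau\geq2/(\mu+\sqrt{\mu\beta})$. For $\tau\geq1/\mu$, we also find the exact minimax error at each prescribed iteration. Secondly, for all the smooth strongly convex costs and $\tau\geq 2/\mu$, we achieve a rate $1-\Theta(1/\sqrt\kappa)$, which is the optimal order (Proposition~\ref{prop:gen}). Both rates come with no bias and with the exact support in finite time. Thirdly, we prove that linear time-invariant controllers and controllers with a common threshold cannot go below $\sigma$, whatever the stepsize (Proposition~\ref{prop:classes}). Hence, no tuning of I-ISTA and no PID extension of it accelerates in the worst case.

Sec.~\ref{sec:PS} formalizes the question. Sec.~\ref{sec:PA} presents the tools behind the controllers, which are built and analyzed in Sec.~\ref{sec:CA}. Sec.~\ref{sec:LB} contains the lower bounds, and Sec.~\ref{sec:C} concludes.

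\section{Problem Statement}\label{sec:PS}
Fix $0<\mu<\beta$ and $\tau>0$. Let $\F$ be the class of the $\mu$-strongly convex, $\beta$-smooth functions $f:\R^n\to\R$, for all $n\geq1$, whose minimizer $\xs$ is not zero. Let $\Q\subset\F$ be the subclass of the quadratic functions, which includes least-squares costs. Norms are Euclidean. Absolute values, signs and inequalities of vectors are componentwise, and $\one$ is the vector of ones.

The plant is
\begin{equation}\label{plant}
x(k+1)=\soft_{\tau\lambda(k)}\big(z(x(k))\big),\qquad z(x)=x-\tau\nabla f(x),\qquad x(0)=0,
\end{equation}
where $\soft_{\tau\lambda}(z)$ has components $\sign(z_j)\max\{|z_j|-\tau\lambda_j,0\}$. A \emph{controller} is a deterministic rule that, in each dimension $n$, computes $\lambda(k)\in\R^n_+$ from $x(l)$ and $\nabla f(x(l))$, $l\leq k$. It knows $\mu$, $\beta$ and $\tau$. It knows neither the support of $\xs$ nor the quantity
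\begin{equation*}
\vartheta=\min_{j\in\supp(\xs)}|\xs_j|/\|\xs\|\in(0,1].
\end{equation*}

\begin{definition}\label{def:rate}
A controller achieves the rate $\rho\in(0,1)$ on a class of costs if there are constants $C,p\geq1$, independent of $n$ and $f$, with the following property. For each $f$ in the class and each $k\geq k_0=\lceil C\log^p(2/\vartheta)\rceil$,
\begin{equation}\label{rate}
\|x(k)-\xs\|\leq\rho^{k-k_0}\|\xs\|
\end{equation}
and $\supp(x(k))=\supp(\xs)$.
\end{definition}

The requirement concerns every iterate of the plant after the transient, not an estimate kept inside the controller. The bound on $k_0$ leaves no time to identify the whole Hessian of a large problem.

\begin{problem}
Find the infimum of the rates that a controller can achieve, and establish whether linear controllers can approach it.
\end{problem}

This is a quantitative form of \cite[Problem 1]{cer25}. By a \emph{linear controller} we mean a finite-dimensional time-invariant system
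\begin{equation}\label{lti}
\xi(k+1)=A_c\xi(k)+B_c\nabla f(x(k)),\qquad \lambda(k)=C_c\xi(k)+D_c\nabla f(x(k)),
\end{equation}
with $\xi(0)$ independent of $f$. I-ISTA corresponds to $A_c=(1-\alpha)I$, $B_c=k_iI$, $C_c=I$ and $D_c=0$. For linear controllers only, we also allow negative thresholds, with the same formula for $\soft$.

\subsection{Related literature}
Decreasing thresholds are analyzed in \cite{dah12} and in the homotopy methods of \cite{xia13,jia17}, while \cite{cer23} derives a state feedback from a non-convex penalty. Homotopy methods gain speed by keeping the iterates sparse, so that only a restricted condition number matters. They do not improve the dependence on that condition number.

The known ways to accelerate ISTA in the worst case change other parts of the iteration. FISTA \cite{bec09} adds momentum. Time-varying stepsizes give the rate $q$ for gradient descent on quadratic costs \cite{you53}. On general costs, they give about $\kappa^{0.786}$ iterations per digit of accuracy \cite{alt23,bok25}, and this exponent is optimal for predetermined nonnegative schedules \cite{liu26}. We are not aware of previous results on acceleration through the thresholds only.

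We use several classical ideas. Our controllers have memory, and run internally the Chebyshev iteration \cite{gol61} or an accelerated gradient method \cite{aus06,lan20}; the difficulty is to make \eqref{plant} visit the points that these methods need. Lemma~\ref{lem:horner} is Horner's rule, as used in low-storage Runge--Kutta schemes \cite{hou77}, and has the form of Halpern's iteration \cite{hal67}. The lower bound $q$ is due to Nemirovsky \cite{nem92}, and we only adapt it to Definition~\ref{def:rate}. Proposition~\ref{prop:local} combines the averaging of determinants over signs \cite{god81} with a real-axis argument familiar from strong stabilization \cite{you74}.

\section{Proposed approach}\label{sec:PA}
We design the trajectory and then read off the thresholds. The points that \eqref{plant} can reach from $x$ in one step form the box
\begin{equation*}
\B(x)=\{x'\in\R^n:~x'_j\text{ lies between }0\text{ and }z_j(x)\text{ for each }j\},
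\end{equation*}
and $x'\in\B(x)$ is obtained with $\lambda=|z(x)-x'|/\tau$. In particular, a controller can \emph{reset} the state to $0$. It can also hold the components outside a set $\Omega$ at zero. The other components then follow \eqref{plant} for the restriction of $f$ to $\R^\Omega$, which is again $\mu$-strongly convex and $\beta$-smooth.

If $f$ is quadratic with Hessian $G$, we set $M=I-\tau G$, so that
\begin{equation}\label{M}
\xs-z(x)=M(\xs-x).
\end{equation}
We call a polynomial \emph{stochastic} if its coefficients are nonnegative and sum to one. Products and convex combinations of stochastic polynomials are stochastic. So is every polynomial $P$ with real negative roots and $P(1)=1$.

\begin{lemma}\label{lem:horner}
Let $P(m)=\sum_{j=0}^kp_jm^j$ be stochastic of degree $k$. Set $t_i=\sum_{j\geq i}p_j$ and $d_l=t_{k-l}/t_{k-l-1}\in(0,1]$ for $0\leq l<k$. For every $f\in\Q$, the thresholds
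\begin{equation}\label{horner}
\lambda(l)=(1-d_l)\,|z(x(l))|/\tau
\end{equation}
yield $\xs-x(k)=P(M)\xs$.
\end{lemma}
\begin{proof}
We have $x(l+1)=d_lz(x(l))$. By \eqref{M},
$\xs-x(l+1)=(1-d_l)\xs+d_lM(\xs-x(l))$.
By induction on $i=k,k-1,\dots,0$, we get $\xs-x(k-i)=t_i^{-1}\sum_{j\geq i}p_jM^{j-i}\xs$.
\end{proof}

Lemma~\ref{lem:horner} can bring the state close to $\xs$, but it does not keep it there when the plant is unstable. We therefore distinguish two tasks, estimation and regulation. The next lemma combines them and deals with the unknown support. A \emph{procedure} is a causal rule that starts from $x=0$ and proposes the next iterate. Under the hypotheses stated for it, its proposals must be reachable.

\begin{lemma}\label{lem:guess}
Consider the class $\F$ or $\Q$. Let $\rho\in(0,1)$ and $K(t)=\lceil a_1\log^p(a_2/t)\rceil$, with $a_1,p\geq1$ and $a_2\geq2$. Suppose that the following procedures exist for each $t\in(0,\frac12]$.
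\begin{itemize}
\item[(E)] For each $f$, the first stops within $K(t)$ steps at a point $\hat x$ with $\|\hat x-\xs\|\leq t\|\xs\|$.
\item[(R)] For each $f$ such that $|\xs|\geq t\|\xs\|\one$, the second yields
$\|x(K(t)+l)-\xs\|\leq\frac t2\rho^l\|\xs\|$ for all $l\geq0$.
\end{itemize}
Then a controller achieves the rate $\rho$, with a transient of
\begin{equation*}
O\Big(\Big(a_1+\frac1{1-\rho}\Big)\log^p\frac{a_2\kappa}{\rho\vartheta}\Big)
\end{equation*}
steps, where the hidden constant depends only on $p$.
\end{lemma}
\begin{proof}
The controller works in rounds, starting with $t=1/(2a_2)$. In each round, it resets the state, runs (E) with accuracy $t/8$, and sets $\Omega=\{j:|\hat x_j|\geq2t\|\hat x\|\}$. For $j\in\Omega$,
\begin{equation*}
|\xs_j|\geq\big(2t(1-t/8)-t/8\big)\|\xs\|\geq t\|\xs\|.
\end{equation*}
Thus, $\Omega\subseteq\supp(\xs)$. Equality holds if $t\leq\vartheta/4$, because $4t-t/8\geq2t(1+t/8)$.

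The controller then resets the state and runs (R) on the restriction of $f$ to $\R^\Omega$. It aborts the round if (R) fails to propose a reachable point, or if $\|\nabla f(x)\|>\beta\rho^l\|\hat x\|$ at step $K(t)+l$ of (R). In that case, the next round uses $t'=\min\{t^2,\rho^l\}$, where $l\geq 0$ counts the steps of (R) made after the first $K(t)$.

If $\Omega=\supp(\xs)$, the guarantee of (R) holds. The round is never aborted, since $\frac t2\|\xs\|\leq\|\hat x\|$. From step $K(t)$ on, the support is exact and the error decays as required.

Otherwise, $t>\vartheta/4$, and each $x$ supported in $\Omega$ satisfies $\|\nabla f(x)\|\geq\mu\vartheta\|\xs\|\geq\mu\vartheta\|\hat x\|/2$. The round is then aborted, with $\rho^l\geq\rho\vartheta/(2\kappa)$. Hence, there are finitely many rounds, and in all of them
\begin{equation*}
t\geq\min\{1/(2a_2),\;\vartheta^2/16,\;\rho\vartheta/(2\kappa)\}.
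\end{equation*}
Since $8a_2/t\leq t^{-3}$, each round takes $O(a_1\log^p(1/t))$ steps up to step $K(t)$ of (R). An aborted round takes $l\leq\log(1/t')/(1-\rho)$ further steps. As $\log(1/t)$ at least doubles at each round, the total is bounded by a geometric sum, which gives the claim.
\end{proof}

\section{Convergence analysis}\label{sec:CA}
\subsection{Quadratic costs}
Let $T_k$ be the Chebyshev polynomial of degree $k$, and define
\begin{equation*}
\chi_k=T_k\Big(\frac{\kappa+1}{\kappa-1}\Big)=\frac{q^{-k}+q^k}{2},\qquad
P_k(m)=\frac1{\chi_k}T_k\Big(\frac{\beta+\mu-2(1-m)/\tau}{\beta-\mu}\Big).
\end{equation*}
We have $P_k(1)=1$, $\|P_k(M)\|\leq1/\chi_k$ and $q^k\leq1/\chi_k\leq2q^k$. We begin with a prescribed horizon, for which the controller is explicit.

\begin{proposition}\label{prop:cheb}
Let $\tau\geq1/\mu$ and $k\geq1$. The thresholds \eqref{horner} associated with $P_k$ yield $\|x(k)-\xs\|\leq\|\xs\|/\chi_k$ for every $f\in\Q$.
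\end{proposition}
\begin{proof}
The roots of $P_k$ have the form $1-\tau h$ with $h\in(\mu,\beta)$, so they are negative. Thus, $P_k$ is stochastic and Lemma~\ref{lem:horner} applies.
\end{proof}

For example, let $\mu=\tau=1$, $\beta=3$ and $k=2$. Then $P_2(m)=(1+4m+2m^2)/7$, and the shrinkage factors are $d_0=1/3$ and $d_1=6/7$. The worst relative error is $1/7$, against $1/4$ for gradient descent with the best constant stepsize.

Now, we consider any stepsize and an infinite horizon. The idea is to mix the Chebyshev iterates with a fixed anchor point. The anchor is chosen so that the gradient step always lands slightly beyond the next target, in every component.

\begin{proposition}\label{prop:quad}
For every $\tau>0$ and every $\rho\in(\rho^\star,1)$, a controller achieves the rate $\rho$ on $\Q$. For $\kappa\geq4$, $\tau=1/\mu$ and $\rho=1-1/\sqrt\kappa$, its transient lasts $O(\sqrt\kappa\log(\kappa/\vartheta))$ steps.
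\end{proposition}
\begin{proof}
We build the procedures of Lemma~\ref{lem:guess}. Set $m_+=\max\{1-\tau\mu,0\}$, $\Delta=\rho-m_+\in(0,1)$ and $L=\max\{1,\tau\beta\}$. The spectrum of $M$ lies in $[-\tau\beta,m_+]$, and $\|M\|\leq L$.

\emph{Estimation.} Let
\begin{equation*}
Q(m)=\frac{T_N(1+2m/(\tau\beta))}{T_N(1+2/(\tau\beta))},\qquad N=\Big\lceil\frac{2\sqrt{1+\tau\beta}}{\Delta}\Big\rceil .
\end{equation*}
The roots of $Q$ are negative, so $Q$ is stochastic. Moreover, $|Q|\leq Q(m_+)$ on $[-\tau\beta,m_+]$. For $m\geq0$, the numerator equals $\cosh(N\theta(m))$, where $\theta(m)=\mathrm{arccosh}(1+2m/(\tau\beta))$. On $(0,1]$, we have $\theta'(m)=(m^2+m\tau\beta)^{-1/2}\geq(1+\tau\beta)^{-1/2}$. Hence, $N\theta(\rho)\geq N\theta(m_+)+2$, and
\begin{equation}\label{Q}
\|Q(M)\|\leq Q(\rho)/2\leq1/2 .
\end{equation}
Lemma~\ref{lem:horner}, applied to $Q^{\lceil\log_2(1/t)\rceil}$, provides (E).

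\emph{The anchor.} Assume now that $|\xs|\geq t\|\xs\|\one$. Let $i=\lceil\log_2(4/t)\rceil$, $\omega=Q(\rho)^i\in(0,1)$, and
\begin{equation*}
R(m)=\frac{1-\rho}{1-\omega}\cdot\frac{\omega-Q(m)^i}{\rho-m},\qquad r=\frac{(1-\rho)\,\omega}{1-\omega}.
\end{equation*}
The polynomial $R$ is stochastic, because $R(1)=1$ and each $(\rho^j-m^j)/(\rho-m)$ has nonnegative coefficients. The anchor is $v=\xs-R(M)\xs$. We have $(\rho I-M)R(M)=r(I-Q(M)^i/\omega)$ and $\rho I-M\succeq\Delta I$. Therefore, by \eqref{Q},
\begin{equation}\label{anchor}
\|(\rho I-M)(\xs-v)-r\xs\|\leq\frac{rt}4\|\xs\|,\qquad\|\xs-v\|\leq\frac{2r}\Delta\|\xs\|.
\end{equation}

\emph{The trajectory.} Set
\begin{equation*}
\gamma=\min\Big\{\frac12,\frac{t\Delta}{6r}\Big\},\quad\gamma_l=\gamma\rho^l,\quad i'=\Big\lceil\log_2\frac{16L}{\gamma rt}\Big\rceil,\quad y_0=\xs-Q(M)^{i'}\xs .
\end{equation*}
Let $y_l$ be the Chebyshev iterates started at $y_0$, that is, $\xs-y_l=P_l(M)(\xs-y_0)$. By the three-term recurrence of $T_l$, the point $y_{l+1}$ is a known linear combination of $y_l$, $y_{l-1}$ and $\nabla f(y_l)$. Since $q<\rho$,
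\begin{equation}\label{y}
\|\xs-y_l\|\leq2\rho^l\,2^{-i'}\|\xs\|\leq\frac{\gamma_lrt}{8L}\|\xs\|.
\end{equation}
The trajectory that we impose is
\begin{equation*}
x_l=\gamma_lv+(1-\gamma_l)y_l,\qquad l\geq0.
\end{equation*}
The procedure first reaches $v$ by Lemma~\ref{lem:horner} and stores $v$ and $\nabla f(v)$. It then resets the state and reaches $x_0$ through the stochastic polynomial $\gamma R+(1-\gamma)Q^{i'}$. At $x_l$, it recovers $y_l$ and
$\nabla f(y_l)=(\nabla f(x_l)-\gamma_l\nabla f(v))/(1-\gamma_l)$, as $\nabla f$ is affine. Thus, it can compute $x_{l+1}$.

\emph{Reachability.} From \eqref{anchor} and \eqref{y},
\begin{equation}\label{err}
\|x_l-\xs\|\leq\frac{3\gamma_lr}\Delta\|\xs\|\leq\frac t2\rho^l\|\xs\|.
\end{equation}
Furthermore, by \eqref{M},
\begin{equation*}
\begin{split}
z(x_l)-x_{l+1}={}&\gamma_l(\rho I-M)(\xs-v)\\
&+(1-\gamma_{l+1})(\xs-y_{l+1})-(1-\gamma_l)M(\xs-y_l),
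\end{split}
\end{equation*}
so that
\begin{equation}\label{margin}
\|z(x_l)-x_{l+1}-\gamma_lr\xs\|\leq\Big(\frac14+\frac18+\frac18\Big)\gamma_lrt\|\xs\|.
\end{equation}
Since $|\xs|\geq t\|\xs\|\one$, \eqref{err} and \eqref{margin} show that both $x_{l+1}$ and $z(x_l)-x_{l+1}$ have the same signs as $\xs$. Hence, $x_{l+1}\in\B(x_l)$, and \eqref{err} gives (R).

\emph{The transient.} The point $x_0$ is reached within $(2i+i')N+1$ steps. As $Q(\rho)\geq\rho^N$, we have $r\geq(1-\rho)\rho^{iN}$, and thus
\begin{equation*}
i'=O\Big(\log\frac{L}{t\Delta(1-\rho)}+iN\log\frac1\rho\Big).
\end{equation*}
Lemma~\ref{lem:guess} then applies with $p=1$. In the special case of the statement, $\rho>q=\rho^\star$, $L=\kappa$, $\Delta\geq\frac12$, $N=O(\sqrt\kappa)$ and $N\log(1/\rho)=O(1)$. We can then take $a_1=O(\sqrt\kappa)$ and $a_2=\kappa$.
\end{proof}

\subsection{Smooth strongly convex costs}
For non-quadratic costs, we replace the anchor with a \emph{base}: a point from which a whole ball around $\xs$ is reachable, and which is reachable from every point of that ball.

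We use the following known result; see \cite{aus06} and \cite[Sec.~3.3]{lan20}. Let $\varphi$ be convex and $\beta'$-smooth, and let $\bar x$ minimize it over a closed convex set $X$. There is an accelerated method that starts at $x_0\in X$, evaluates $\nabla\varphi$ only at points of $X$, and after $l$ evaluations returns $x_l\in X$ with $\varphi(x_l)-\varphi(\bar x)\leq2\beta'\|x_0-\bar x\|^2/l^2$. If $\varphi$ is strongly convex with condition number $\kappa'$, a run of $\lceil4\sqrt{\kappa'}\rceil$ evaluations halves the distance to $\bar x$. By restarting, we find a point of $X$ within $\eta$ of $\bar x$ with
\begin{equation}\label{agm}
O\big(\sqrt{\kappa'}\log(2+D/\eta)\big)
\end{equation}
evaluations in $X$, where $D$ is a known bound on the diameter of $X$.

\begin{proposition}\label{prop:gen}
There is an absolute constant $c_\ast>0$ such that, for every $\tau\geq2/\mu$, a controller achieves the rate $\exp(-c_\ast/\sqrt\kappa)$ on $\F$. Its transient lasts $O(\kappa^{5/2}\log^3(\tau\beta/\vartheta))$ steps.
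\end{proposition}
\begin{proof}
Set $L=\tau\beta\geq2\kappa$. We have $z=-\nabla\psi$, where $\psi(x)=\tau f(x)-\frac12\|x\|^2$. The function $\psi$ is $L$-smooth and strongly convex with modulus $\tau\mu-1\geq\tau\mu/2\geq1$, so its condition number is at most $2\kappa$. In particular, $z$ is $L$-Lipschitz. The number $\nu=\|\nabla f(0)\|/\beta$ is known, and $\|\xs\|/\kappa\leq\nu\leq\|\xs\|$.

\emph{Estimation.} Let $\eta=t\nu/(8\kappa^{3/2}L)$ and $w_0=\bar w_0=0$. Given $w_i$, let $\bar w_{i+1}$ minimize $f$ over $\B(w_i)$, and compute $w_{i+1}\in\B(w_i)$ within $\eta$ of $\bar w_{i+1}$ by \eqref{agm}. Each gradient evaluation in $\B(w_i)$ takes $i+2$ steps of the plant: we reset the state, go through $w_1,\dots,w_i$, and move to the desired point.

Shrinking a component of $\bar w_i$ does not leave the box over which $\bar w_i$ is optimal. Thus, $(\bar w_i)_j\,\partial_jf(\bar w_i)\leq0$ for each $j$, which also holds for $i=0$. As $\tau\geq1/\beta$, it follows that $\bar w_i-\nabla f(\bar w_i)/\beta\in\B(\bar w_i)$. Since $\|z(\bar w_i)-z(w_i)\|\leq L\eta$, this point is within $L\eta$ of $\B(w_i)$.

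Let $g=\sqrt{f-f(\xs)}$. This function is $\sqrt{\beta/2}$-Lipschitz, because $\|\nabla f\|^2\leq2\beta g^2$. A gradient step with stepsize $1/\beta$ multiplies $g^2$ by at most $1-1/\kappa$. Therefore,
\begin{equation*}
g(\bar w_{i+1})\leq\Big(1-\frac1{2\kappa}\Big)g(\bar w_i)+\sqrt{\beta/2}\,L\eta .
\end{equation*}
By iterating and using $\sqrt{\mu/2}\,\|x-\xs\|\leq g(x)\leq\sqrt{\beta/2}\,\|x-\xs\|$, we obtain
\begin{equation*}
\|w_i-\xs\|\leq\eta+\sqrt\kappa\big(e^{-i/(2\kappa)}\|\xs\|+2\kappa L\eta\big).
\end{equation*}
This is at most $t\|\xs\|$ for $i=\lceil2\kappa\log(2\sqrt\kappa/t)\rceil$, and we stop at $\hat x=w_i$. It is at most $2\sqrt\kappa\|\xs\|$ for every $i$, so all the boxes have diameter at most $3L\kappa^{3/2}\nu$. Each minimization thus needs $O(\sqrt\kappa\log(L/t))$ evaluations, and (E) holds with $O(\kappa^{5/2}\log^3(L/t))$ steps. Afterwards, any point of $\B(\hat x)$ can be visited in $O(\kappa\log(L/t))$ steps.

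\emph{Bases.} Assume now that $|\xs|\geq t\|\xs\|\one$, which implies $n\leq t^{-2}$. Set
\begin{equation*}
\Lambda=10L^2\sqrt n,\qquad r_i=t\nu\Lambda^{-i-2},\quad i\geq0 .
\end{equation*}
By running (E) with accuracy $t/(2\kappa\Lambda^2)$, we reach a point $c_0$ within $r_0/2$ of $\xs$. This point reveals the signs of $\xs$. Up to reflecting coordinates, we assume $\xs>0$.

Given $r\in(0,r_0]$ and $c$ with $\|c-\xs\|\leq r/2$, let $u=c-2Lr\one$ and
\begin{equation*}
Y=\{y:\|y-c\|\leq r\},\qquad X=\{x:~x\leq u,~\|x-c\|\leq4L^2\sqrt n\,r\}.
\end{equation*}
Both sets lie within $\Lambda r/2<t\|\xs\|$ of $\xs$, so they contain only positive vectors. For $y\in Y$, we have $\|z(y)-c\|\leq\frac32Lr+\frac12r\leq2Lr$, hence $z(y)\geq u$. Consequently,
\begin{equation}\label{back}
X\subseteq\B(y)\quad\text{for every }y\in Y.
\end{equation}
We call $b\in X$ a base if $Y\subseteq\B(b)$. To find one, let $\bar b$ minimize $\varphi(x)=\psi(x)+(c+2r\one)^\top x$ over $\{x\leq u\}$. Optimality gives $\nabla\varphi(\bar b)\leq0$, that is, $z(\bar b)\geq c+2r\one$. It also gives $\nabla\varphi(\bar b)^\top(u-\bar b)\geq0$. By strong convexity, $\|u-\bar b\|^2\leq\nabla\varphi(u)^\top(u-\bar b)$, and so
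\begin{equation*}
\|u-\bar b\|\leq\|c+2r\one-z(u)\|\leq\frac r2+2r\sqrt n+L\Big(\frac r2+2Lr\sqrt n\Big).
\end{equation*}
As $L\geq2$, we get $\|\bar b-c\|\leq(\frac52+\frac52L+2L^2)\sqrt n\,r\leq4L^2\sqrt n\,r$. Thus, $\bar b$ also minimizes $\varphi$ over $X$. Any $b\in X$ within $r/L$ of $\bar b$ satisfies $z(b)\geq c+r\one$, and is therefore a base. By \eqref{agm}, we find a base with $O(\sqrt\kappa\log\Lambda)$ gradient evaluations in $X$.

\emph{Regulation.} Denote by $X_i$ and $Y_i$ the sets associated with $(c_i,r_i)$. By \eqref{back}, $X_0\subseteq\B(c_0)$. Hence, we can compute and visit a base $b_0$ by repeating the path that leads to $c_0$. Since $\log\Lambda=O(\log(L/t))$, the number of steps so far is $O(\kappa^{5/2}\log^3(L/t))$.

Stage $i\geq0$ starts at a base $b_i\in X_i$. From there, the plant can visit any point of $Y_i$ and, by \eqref{back}, return to $b_i$. A gradient evaluation in $Y_i$ thus costs two steps. We first minimize $f$ over $Y_i$, which contains $\xs$, and obtain $c_{i+1}$ within $r_{i+1}/2$ of $\xs$. The set $X_{i+1}$ lies within $\Lambda r_{i+1}/2=r_i/2$ of $\xs$, so $X_{i+1}\subseteq Y_i$. We can therefore compute a base $b_{i+1}$ and move to it.

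Each stage lasts at most $\sqrt\kappa\log\Lambda/c_\ast$ steps, for an absolute constant $c_\ast\in(0,1)$. If the $l$-th iterate after $b_0$ belongs to stage $i$, then $l\leq(i+1)\sqrt\kappa\log\Lambda/c_\ast$. This iterate lies in $X_i\cup Y_i$, so its distance from $\xs$ is at most
\begin{equation*}
\frac{\Lambda r_i}2=\frac t2\,\nu\Lambda^{-i-1}\leq\frac t2\,e^{-c_\ast l/\sqrt\kappa}\,\|\xs\|.
\end{equation*}
This proves (R). We conclude by Lemma~\ref{lem:guess}, with $p=3$, $a_1=O(\kappa^{5/2})$ and $a_2=L$.
\end{proof}

\begin{remark}
These controllers serve to locate the limits of the architecture. They rely on exact arithmetic: for $\tau>2/\beta$, their initial phases can amplify rounding errors exponentially. We also make no claim on the sparsity of the iterates during the transient.
\end{remark}

\section{Lower bounds}\label{sec:LB}
In this section, we say that a controller \emph{has rate} $\rho$ if it satisfies Definition~\ref{def:rate}, possibly without the condition on the support. All the examples are quadratic, so the bounds hold on $\F$ as well. Their minimizers can be made as sparse as desired by appending decoupled components that are zero at the optimum, since such components never leave zero.

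\subsection{Arbitrary controllers}
The next lemma is classical, see \cite{nem92}. We prove it in the form that we need.

\begin{lemma}\label{lem:tri}
For each $k\geq1$, there are a symmetric tridiagonal matrix $J$ of order $k+1$ with spectrum in $[\mu,\beta]$ and a unit vector $w$ such that $Jw$ is supported on the first component and $|w_{k+1}|\geq1/\chi_k$.
\end{lemma}
\begin{proof}
Let $h_0<\dots<h_k$ be the points of $[\mu,\beta]$ at which $T_k(\frac{\beta+\mu-2h_i}{\beta-\mu})=(-1)^i$. Let $\ell_i$ be the value at $0$ of the $i$-th Lagrange basis polynomial for these nodes. The sign of $\ell_i$ is $(-1)^i$, so $\sum_i|\ell_i|=\chi_k$. Take $J=\mathrm{diag}(h_i)$ and $w$ with components $\sqrt{|\ell_i|/\chi_k}$. For each polynomial $P$ of degree at most $k$ with $P(0)=1$,
\begin{equation*}
1\leq\sum_i|\ell_i||P(h_i)|\leq\chi_k\|P(J)w\|.
\end{equation*}
Thus, $w$ is at distance at least $1/\chi_k$ from the span of $Jw,\dots,J^kw$. It suffices to write $J$ and $w$ in the basis obtained by orthonormalizing $Jw,\dots,J^{k+1}w$.
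\end{proof}

\begin{proposition}\label{prop:low}
Let $\tau>0$.
\begin{enumerate}
\item[(a)] For each $k\geq1$, there is $f\in\Q$ such that $\|x(k)-\xs\|\geq\|\xs\|/\chi_k$ for all thresholds. Hence, Proposition~\ref{prop:cheb} is exact.
\item[(b)] If a controller has rate $\rho$ on $\Q$, then $\rho\geq\rho^\star$. Hence, \eqref{rhostar} is the infimum of the achievable rates on $\Q$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take $f(x)=\frac12(x-w)^\top J(x-w)$ from Lemma~\ref{lem:tri}. By induction, $x(l)$ is supported on the first $l$ components, so $\|x(k)-w\|\geq|w_{k+1}|$.

(b) If $\tau\mu<1$, take $n=1$ and $f(x)=\frac\mu2(x-1)^2$. The map $z$ is increasing, and $x(k+1)\leq\max\{z(x(k)),0\}$. By induction, $x(k)\leq1-(1-\tau\mu)^k$, so $\rho\geq1-\tau\mu$.

To prove that $\rho\geq q$, fix $k$, take $J$ and $w$ of order $k+2$, and let $n=2k+3$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_{k+2}\in\R^n$, consider the cost with Hessian $\mu I+U(J-\mu I)U^\top$ and minimizer $\xs=2\one+Uw$. With $y=x-2\one$,
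\begin{equation*}
\nabla f(x)=\mu y+U(J-\mu I)U^\top y-UJw.
\end{equation*}
If $y$ is orthogonal to $u_{l+2},\dots,u_{k+2}$, this vector depends only on $y$ and $u_1,\dots,u_{l+2}$. We can therefore build $U$ while running the controller. We fix any $u_1$. For $l=0,\dots,k$, once $x(l)$ is determined, we choose $u_{l+2}$ orthogonal to $u_1,\dots,u_{l+1}$ and to $y(0),\dots,y(l)$. For the resulting cost,
\begin{equation*}
\|x(k)-\xs\|\geq|u_{k+2}^\top(y(k)-Uw)|=|w_{k+2}|\geq q^{k+1}.
\end{equation*}
The components of $\xs$ lie in $[1,3]$, so $\|\xs\|\leq3\sqrt n$, $\vartheta\geq1/(3\sqrt n)$ and $k_0=O(\log^pk)$. For large $k$, \eqref{rate} gives $q^{k+1}\leq3\sqrt n\,\rho^{k-k_0}$. We take $k$-th roots and let $k\to\infty$.
\end{proof}

\subsection{Linear controllers and common thresholds}
A threshold acts with opposite signs on positive and negative components, and a linear controller cannot adapt to this. We first show the local effect, which holds for every Hessian. Let $f\in\Q$ have Hessian $G$, let $\sign(\xs)=s\in\{-1,1\}^n$, and set $\Sigma=\mathrm{diag}(s)$. Near $(\xs,0)$, the closed loop \eqref{plant}, \eqref{lti} is linear in $(x-\xs,\xi)$, with matrix
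\begin{equation*}
\Phi_s=\begin{pmatrix}M-\tau\Sigma D_cG&-\tau\Sigma C_c\\B_cG&A_c\end{pmatrix}.
\end{equation*}

\begin{proposition}\label{prop:local}
For every $G$, $\tau$ and linear controller, even one designed for this $G$, there is $s\in\{-1,1\}^n$ such that $\Phi_s$ has a real eigenvalue of modulus at least $\|I-\tau G\|$.
\end{proposition}
\begin{proof}
The variable $s_j$ appears only in the $j$-th row of $\Phi_s$, so $\det(\zeta I-\Phi_s)$ is affine in each $s_j$. Its average over $s$ is then its value at $s=0$, namely $\det(\zeta I-M)\det(\zeta I-A_c)$. This vanishes at an eigenvalue $m$ of $M$ with $|m|=\|M\|$.

Now, if the sum of some real monic polynomials of the same degree $d$ vanishes at $m\in\R$, then one of them has a real root of modulus at least $|m|$. Indeed, if $m\geq0$, one of them is nonpositive at $m$, and has a root in $[m,\infty)$. If $m<0$, we apply this to the polynomials $(-1)^d\pi(-\zeta)$, where $\pi$ ranges over the given ones.
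\end{proof}

A slow mode is not enough for a bound in the sense of Definition~\ref{def:rate}, since the nonlinear transient might cancel it. The next result excludes this possibility.

\begin{proposition}\label{prop:classes}
Let $\tau>0$, and let a controller have rate $\rho$ on $\Q$. Then $\rho\geq\sigma$ in each of the following cases:
\begin{enumerate}
\item[(a)] all the components of $\lambda(k)$ are equal, for every $k$;
\item[(b)] the controller is linear.
\end{enumerate}
In particular, these controllers have no rate $\rho<1$ when $\tau\geq2/\beta$.
\end{proposition}
\begin{proof}
We use the costs $f(x)=\frac h2\|x-\xs\|^2$ with $h\in[\mu,\beta]$. Set $m=1-\tau h$, $e(k)=\xs-x(k)$ and $s(k)=\sign(x(k+1))$. For thresholds of any sign, $e(0)=\xs$ and
\begin{equation}\label{itin}
e_j(k+1)=\begin{cases}\xs_j&\text{if }s_j(k)=0,\\ m\,e_j(k)+\tau s_j(k)\lambda_j(k)&\text{otherwise.}\end{cases}
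\end{equation}

(a) Write $\lambda(k)=\ell_k\one$, and choose $h$ with $|m|=\sigma>0$. By \eqref{rate}, there is $k_1=O(\log^p(2n))$ such that $x(k)>0$ for all $k\geq k_1$ and all $\xs\in[1,2]^n$. Fix $n$ so large that $n>k_1+1$. By \eqref{itin},
\begin{equation*}
e(k_1)=E_1\xs+E_2(\ell_0,\dots,\ell_{k_1-1})^\top .
\end{equation*}
Here, $E_1$ is an invertible diagonal matrix, and $(E_1,E_2)$ depends only on $s(0),\dots,s(k_1-1)$. Thus, $e(k_1)$ can be a multiple of $\one$ only if $\xs$ belongs to one of finitely many subspaces of dimension at most $k_1+1$. Choose $\xs\in[1,2]^n$ outside them. For $k\geq k_1$, we have $e(k+1)=m\,e(k)+\tau\ell_k\one$. The component of $e(k)$ orthogonal to $\one$ is non-zero and is multiplied by $m$ at each step. Hence, $\rho\geq\sigma$.

(b) Let $n=1$, so that $\vartheta=1$ and $k_0$ is the same for all the costs. By \eqref{rate}, $s(k)=\sign(\xs)$ for $k\geq k_0$. Write the transfer function of \eqref{lti} as $H=\mathcal N/\mathcal D$, with $\mathcal N$ and $\mathcal D$ coprime and $\mathcal D$ monic. For $s=\pm1$, define
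\begin{equation*}
\pi_s(\zeta,h)=(\zeta-1)\mathcal D(\zeta)+\tau h\big(\mathcal D(\zeta)+s\,\mathcal N(\zeta)\big).
\end{equation*}
These polynomials are monic of the same degree in $\zeta$, and their sum vanishes at $\zeta=1-\tau h$. Suppose that $\rho<\sigma$. Then $|1-\tau h|>\rho$ for infinitely many $h\in[\mu,\beta]$. By the last argument in the proof of Proposition~\ref{prop:local}, there are a sign $s$ and an infinite set $\mathcal H\subseteq[\mu,\beta]$ such that $\pi_s(\cdot,h)$ has a root of modulus larger than $\rho$ for each $h\in\mathcal H$.

For minimizers of sign $s$, there are at most $3^{k_0}$ sequences $(s(k))_{k\geq0}$. Thus, for each $h\in\mathcal H$, two distinct minimizers of sign $s$ produce the same sequence. By passing to an infinite subset of $\mathcal H$, we assume that this sequence does not depend on $h$. Let $\delta(k)$ be the difference of the two errors, divided by the difference of the two minimizers. The contribution of $\xi(0)$ cancels, and \eqref{itin} gives $\delta(0)=1$ and
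\begin{equation*}
\delta(k+1)=\begin{cases}1&\text{if }s(k)=0,\\(1-\tau h)\delta(k)-\tau h\,s(k)\,(H\delta)(k)&\text{otherwise,}\end{cases}
\end{equation*}
where $H\delta$ is the zero-state response of \eqref{lti} to $\delta$. This recursion defines each $\delta(k)$ as a polynomial in $h$, equal to $1$ at $h=0$. Since $s(k)=s$ for $k\geq k_0$, the formal series
\begin{equation*}
W(\zeta,h)=\zeta^{k_0}\,\pi_s(\zeta,h)\sum_{k\geq0}\delta(k)\zeta^{-k}
\end{equation*}
is a polynomial in $(\zeta,h)$. Moreover,
\begin{equation}\label{W0}
W(\zeta,0)=\zeta^{k_0+1}\mathcal D(\zeta).
\end{equation}
For $h\in\mathcal H$, \eqref{rate} gives $\delta(k)=O(\rho^k)$, so the series converges for $|\zeta|>\rho$. Hence, $W(\cdot,h)$ vanishes at every root of $\pi_s(\cdot,h)$ of modulus larger than $\rho$. We distinguish two cases.
\begin{enumerate}
\item If $\mathcal D(1)+s\,\mathcal N(1)=0$, then $\zeta=1$ is such a root for every $h\in\mathcal H$, so $W(1,\cdot)$ is identically zero. By \eqref{W0}, $\mathcal D(1)=0$. Then $\mathcal N(1)=0$, which contradicts coprimality.
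\item Otherwise, $(\zeta-1)\mathcal D$ and $\mathcal D+s\,\mathcal N$ are coprime. As $\pi_s$ has degree one in $h$, it is irreducible. It has infinitely many zeros in common with $W$, so it divides $W$ by B\'ezout's theorem. At $h=0$, this means that $(\zeta-1)\mathcal D$ divides $\zeta^{k_0+1}\mathcal D$, which is false.
\end{enumerate}
Therefore, $\rho\geq\sigma$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:classes} is sharp. Gradient descent, that is $\lambda=0$, belongs to both classes and satisfies \eqref{rate} with $\rho=\sigma$ when $\tau<2/\beta$.
\end{remark}

\section{Conclusions}\label{sec:C}
We have determined how fast deterministic threshold control can drive ISTA to the unbiased sparse solution, in exact arithmetic and after a polylogarithmic transient. On strongly convex quadratic costs, the infimum of the rates is $\max\{1-\tau\mu,q\}$. On smooth strongly convex costs, order $\sqrt\kappa$ iterations per digit are necessary, and they are sufficient when $\tau\geq2/\mu$. Acceleration needs three ingredients together: a stepsize beyond the stability limit, different thresholds for different components, and a control law that is not linear time-invariant. Without any one of them, at least order $\kappa$ iterations per digit are needed in the worst case.

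Our results leave open the optimal rate for non-quadratic costs when $2/\beta<\tau<2/\mu$, the shortest possible transient, and the effect of inexact gradients.

\end{document}
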